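\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\XX}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\numberwithin{equation}{section}

\title{Learning on manifolds, one geodesic at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in machine learning is to recover a function from $M$ noisy samples taken on an unknown $q$-dimensional manifold.
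Mhaskar and O'Dowd showed that a single average against a localized polynomial kernel does this at the rate $(\log M/M)^{\gamma/(q+2\gamma)}$ for functions of smoothness $0<\gamma<2$.
Their proof compares the manifold with a tangent sphere and balances the resulting errors.
We give a simpler proof, which replaces this comparison by an exact substitution.
When a geodesic is parametrized by its signed chord length, the kernel becomes a fixed univariate kernel with vanishing moments, and Taylor's formula applies.
The same argument proves the theorem for every $\gamma>0$.
We also correct the normalization of the volume measure in the original statement.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in machine learning come down to the following.
One observes independent samples $\mathcal D=\{(y_j,z_j)\}_{j=1}^M$ from an unknown distribution $\tau$, and wants to approximate $f(y)=\mathbb E_\tau(z|y)$.
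To escape the curse of dimensionality, it is common to suppose that the points $y_j$ lie on an unknown manifold $\XX$ of small dimension $q$.
Many methods then begin by estimating an atlas or an eigendecomposition for $\XX$.

Mhaskar and O'Dowd \cite{MO} showed that this first step can be skipped.
For a submanifold $\XX$ of the unit sphere $\Sp^Q\subset\RR^{Q+1}$, they proposed the approximation
\begin{equation}\label{eq:Fn}
F_n(\mathcal D;x)=\frac1M\sum_{j=1}^M z_j\Phi_{n,q}(x\cdot y_j),\qquad x\in\Sp^Q,
\end{equation}
where the univariate polynomial $\Phi_{n,q}$ (cf.\ \eqref{eq:kernel}) depends on $\XX$ only through $q$.
Our aim is to give a simple, self-contained proof of their main theorem \cite[Theorem~5.1]{MO}.
Roughly, we prove the following (cf.\ Theorem~\ref{theo:main}).

\begin{theorem}[Informal statement]
Let $f_0$ be the density of $y$ with respect to the suitably normalized volume measure of $\XX$.
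If $z$ is bounded and $ff_0$ has smoothness $\gamma>0$, then for an appropriate $n$, with high probability,
\[
\norm{F_n(\mathcal D;\circ)-ff_0}_\XX=O\big((\log M/M)^{\gamma/(q+2\gamma)}\big).
\]
\end{theorem}

Three features of the proof deserve mention.
\begin{enumerate}
\item The approximation takes place on an interval. No approximation theorem on spheres or equators is needed.
\item No curvature estimate is needed, either for distances or for volume elements. Consequently, there are no competing error terms, and no shrinking neighborhood whose radius has to be tuned.
\item The restriction $\gamma<2$ in \cite{MO} comes from that tuning, and disappears with it. The hypothesis on the measures of balls in \cite{MO} is not used either.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:overview} outlines the argument.
The univariate facts are collected in Section~\ref{sec:background}.
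The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
The appendix proves the well-known localization of the kernel, so that no result of \cite{MO} is assumed.

\section{Related ideas}\label{sec:related}

The only earlier proof of the theorem that we know is the one in \cite{MO}, a paper which also forms a chapter of \cite{ODowd}.
It transports the integral over a ball of radius $n^{-(\gamma+q+1)/(q+3)}$ to the tangent sphere.
The error is controlled by a third order comparison of distances, a second order expansion of the volume element, and a Lipschitz bound for the kernel.
The remaining integrals are estimated over dyadic annuli, and the approximation theory of the sphere is then invoked.
The radius must be much larger than $1/n$, which forces $\gamma<2$.
An earlier construction of Mhaskar \cite{Mdirect} uses Hermite kernels.
It allows larger $\gamma$, at the price of rescaling the kernel in a way that depends on $\gamma$.

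High order rates on manifolds are known for other kernels.
Berenfeld and Hoffmann \cite{BH} expand the bias in powers of a bandwidth and cancel terms by Richardson extrapolation.
Lei, Shi, and Yuan \cite{LSY} cancel such terms with signed combinations of Gaussians, and reach Besov classes by interpolation.
Divol \cite{Divol} uses kernels with vanishing moments.
These works dilate a fixed kernel, so their results do not cover \eqref{eq:Fn}.

The individual devices used below are not new.
The signed chord length along rays is used by O'Hara and Solanes \cite[Proposition~3.1]{OS} to study the volume of extrinsic balls, and Lemma~\ref{lemma:chord} is a version of their computation.
For curves, the same substitution appears in the analysis of graph Laplacians \cite[Section~11.2.4]{BSS}.
Combining vanishing moments with Taylor's formula is standard in kernel estimation, and the dyadic decomposition goes back to Bernstein (cf.\ \cite[Chapter~7]{DL}).
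The discretization is the usual net argument, as in \cite{MO}.
Our contribution is to observe that $\Phi_{n,q}$ has exactly vanishing moments in the chord variable, and that this reduces the theorem to one dimension.

\section{An overview of the proof}\label{sec:overview}

The expected value of $F_n(\mathcal D;x)$ is an integral of $\Phi_{n,q}(x\cdot y)f(y)f_0(y)$ over $\XX$.
Since the kernel is localized, only a ball of fixed radius about $x$ matters.
We sweep out this ball by the geodesics through $x$, and parametrize each of them by $s=\pm|y-x|$.
Since $x$ and $y$ are unit vectors,
\[
x\cdot y=1-s^2/2,
\]
no matter how $\XX$ is curved.
Each geodesic therefore contributes an integral $\int k_n(s)H(s)\,ds$ with one and the same kernel $k_n$.
The geometry enters only into $H$, through a smooth reparametrization and a smooth weight equal to $1$ at $s=0$.
As $k_n$ reproduces polynomials at $0$, this integral is close to $H(0)=f(x)f_0(x)$.
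A concentration inequality then shows that $F_n$ is close to its expected value.

\section{Background}\label{sec:background}

We define the kernels in Section~\ref{subsec:kernels}, and prove the one approximation result that we need in Section~\ref{subsec:interval}.

\medskip
\noindent\textbf{The constant convention.}
\emph{We write $A\ls B$, or $B\gs A$, if $A\le cB$, and $A\sim B$ if both $A\ls B$ and $B\ls A$.
Positive constants $c,c_1,\dots$ may depend on the manifold, the function $h$ below, and fixed parameters such as $\gamma,S,m,a$.
They never depend on $n$, $M$, $\delta$, $\tau$, the function being approximated, or the point and direction under consideration.}

\subsection{Localized kernels}\label{subsec:kernels}

Let $q\ge1$, let $\omega_q$ be the volume of $\Sp^q$ (with $\omega_0=2$), and put
\[
d\lambda(t)=\frac{\omega_{q-1}}{\omega_q}(1-t^2)^{q/2-1}dt,\qquad -1<t<1.
\]
Let $R_\ell$ be the polynomial of degree $\ell$ in the orthogonal system for $\lambda$, normalized by $R_\ell(1)=1$, and let $d_\ell=(\int R_\ell^2\,d\lambda)^{-1}$.
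Fix $h\in C^\infty[0,\infty)$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$.
For $n\ge1$, the kernel of \cite{MO} is
\begin{equation}\label{eq:kernel}
\Phi_n(t)=\Phi_{n,q}(t)=\sum_{0\le\ell<n}h(\ell/n)\,d_\ell R_\ell(t).
\end{equation}
(In the notation of that paper, $d_\ell R_\ell=(\omega_q/\omega_{q-1})p_{q,\ell}(1)p_{q,\ell}$.)
By orthogonality, $\int\Phi_nR_\ell\,d\lambda=h(\ell/n)$, which equals $R_\ell(1)$ when $\ell\le n/2$. Hence
\begin{equation}\label{eq:reproduce}
\int\Phi_nP\,d\lambda=P(1)\qquad\text{for all polynomials $P$ of degree $\le n/2$.}
\end{equation}
The following localization bound is well known \cite{Mpoly,NPW}. A proof is included in the appendix.

\begin{proposition}\label{prop:loc}
For every $S>0$,
\begin{equation}\label{eq:loc}
|\Phi_n(1-s^2/2)|\ls n^q(1+n|s|)^{-S},\qquad |s|\le2,\ n\ge1.
\end{equation}
\end{proposition}

We will also use Bernstein's inequality \cite[Chapter~4]{DL}: a trigonometric polynomial $T$ of degree $\le N$ satisfies
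\begin{equation}\label{eq:bernstein}
\norm{T'}_\infty\le N\norm T_\infty.
\end{equation}

\subsection{Approximation on an interval}\label{subsec:interval}

Define the even function
\begin{equation}\label{eq:kn}
k_n(s)=\frac{\omega_{q-1}}{2\omega_q}\,\Phi_n(1-s^2/2)\,|s|^{q-1}(1-s^2/4)^{q/2-1},\qquad |s|<2.
\end{equation}
It is chosen so that the substitution $t=1-s^2/2$ turns $\Phi_n(t)\,d\lambda(t)$ into $2k_n(s)\,ds$ on $(0,2)$.
We write $\norm H_{C^m(I)}=\max_{0\le i\le m}\sup_I|H^{(i)}|$.

\begin{proposition}\label{prop:interval}
Let $m\ge0$ be an integer, $0<a\le1$, and $n\ge1$. Then
\begin{equation}\label{eq:moments}
\int_{-2}^2|k_n(s)|\,|s|^m\,ds\ls n^{-m}.
\end{equation}
If $I$ is a closed interval with $[-a/2,a/2]\subseteq I\subseteq[-a,a]$, and $H\in C^m(I)$, then
\begin{equation}\label{eq:interval}
\left|\int_Ik_n(s)H(s)\,ds-H(0)\right|\ls n^{-m}\norm H_{C^m(I)}.
\end{equation}
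\end{proposition}

\begin{proof}
Use \eqref{eq:loc} with $S=q+m+1$.
The integrand in \eqref{eq:moments} is $\ls n^{1-m}(1+n|s|)^{-2}$ for $|s|\le1$, and $\ls n^{-m}(1-s^2/4)^{-1/2}$ for $1<|s|<2$.
This proves \eqref{eq:moments}.
In particular $\int|k_n|\ls1$, which gives \eqref{eq:interval} if $m=0$ or $n<m$.

Let $1\le m\le n$, and let $T$ be the Taylor polynomial of $H$ at $0$ of degree $m-1$.
The odd part of $T$ integrates to $0$ against $k_n$.
The even part has the form $P(1-s^2/2)$ with $\deg P\le n/2$, so \eqref{eq:reproduce} gives $\int_{-2}^2k_nT\,ds=P(1)=H(0)$.
Extend $H$ by $0$ outside $I$.
Then $|H(s)-T(s)|\ls|s|^m\norm H_{C^m(I)}$ on $[-2,2]$: on $I$ by Taylor's formula, and elsewhere because $|s|\ge a/2$.
Now \eqref{eq:interval} follows from \eqref{eq:moments}.
\end{proof}

\section{Function approximation on manifolds}\label{sec:main}

Throughout, $\XX$ is a smooth, compact, connected submanifold of $\Sp^Q$ without boundary, of dimension $q$, where $1\le q\le Q$.
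We write $\rho$ for its geodesic distance, $\BB(x,r)$ for its closed geodesic balls, $\varepsilon_x$ for its exponential map at $x$, and $\norm\circ_\XX$ for the supremum norm.
Fix $\iota^*\in(0,1]$ not exceeding the injectivity radius.
We need two normalizations of the Riemannian volume:
\begin{equation}\label{eq:measures}
\mu=\frac{\vol}{\omega_q},\qquad \mu^*=\frac{\vol}{\vol(\XX)}=\kappa\mu,\qquad\text{where }\kappa=\frac{\omega_q}{\vol(\XX)}.
\end{equation}

The smoothness classes are those of \cite[Definition~5.1]{MO}.
Let $U_x\subset\RR^{Q+1}$ be the set of unit tangent vectors to $\XX$ at $x$.
The tangent sphere is $\Sp_x=\{x\cos r+v\sin r: v\in U_x,\ r\in\RR\}$, and a cap on it is mapped into $\XX$ by
\begin{equation}\label{eq:eta}
\eta_x(x\cos r+v\sin r)=\varepsilon_x(rv),\qquad v\in U_x,\ |r|\le\iota^*.
\end{equation}
For $G\in C(\Sp_x)$, let $E_N(G)$ be the uniform distance on $\Sp_x$ from $G$ to the polynomials of degree $<N$, and put
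\[
\norm G_{W_\gamma(\Sp_x)}=\norm G_{\Sp_x}+\sup_{j\ge0}2^{j\gamma}E_{2^j}(G).
\]

\begin{definition}\label{def:smooth}
Let $\gamma>0$.
A function $g\in C(\XX)$ belongs to $W_\gamma(\XX)$ if $\norm{(g\phi)\circ\eta_x}_{W_\gamma(\Sp_x)}$ is finite whenever $x\in\XX$ and $\phi\in C^\infty(\XX)$ is supported in $\BB(x,\iota^*)$.
Here the composition is extended by $0$ outside the cap.
The norm $\norm g_{W_\gamma(\XX)}$ is the supremum of these quantities over all $x$ and all such $\phi$ with $\norm{\phi\circ\eta_x}_{W_\gamma(\Sp_x)}\le1$.
\end{definition}

\begin{theorem}\label{theo:main}
Let $\mathcal D=\{(y_j,z_j)\}_{j=1}^M$ be independent samples from a distribution $\tau$ on $\XX\times[-\norm z,\norm z]$.
Suppose that $y$ has density $f_0$ with respect to $\mu$, and let $f(y)=\mathbb E_\tau(z|y)$.
Let $\gamma>0$ and $ff_0\in W_\gamma(\XX)$.
If $n\ge1$, $0<\delta<1/2$, and
\begin{equation}\label{eq:Mcond}
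M\gs n^{q+2\gamma}\log(n/\delta),
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:mainest}
\norm{F_n(\mathcal D;\circ)-ff_0}_\XX\ls\frac{\sqrt{\norm{f_0}_\XX}\,\norm z+\norm{ff_0}_{W_\gamma(\XX)}}{n^\gamma}.
\end{equation}
In particular, if $M\ge2$ and $M\sim n^{q+2\gamma}\log(n/\delta)$, then with the same probability,
\begin{equation}\label{eq:sampleest}
\norm{F_n(\mathcal D;\circ)-ff_0}_\XX\ls\Big\{\sqrt{\norm{f_0}_\XX}\,\norm z+\norm{ff_0}_{W_\gamma(\XX)}\Big\}\left(\frac{\log(M/\delta^{q+2\gamma})}{M}\right)^{\gamma/(q+2\gamma)}.
\end{equation}
If $f_0$ denotes instead the density with respect to $\mu^*$, both estimates hold with $\kappa ff_0$ in place of $ff_0$ on the left.
\end{theorem}

\begin{rem}
For $\gamma<2$ this is \cite[Theorem~5.1]{MO}, with two necessary adjustments.

First, the theorem is printed there with $\mu^*$ but without $\kappa$.
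The factor is lost in the proof of \cite[Lemma~7.1]{MO}, where the probability measures on $\XX$ and $\Sp_x$ are treated as the same multiple of Riemannian volume.
That amounts to working with $\mu$, as we do.
To see that $\kappa$ is needed with $\mu^*$, let $\XX\subset\Sp^2$ be a circle of radius $1/2$, sampled uniformly, and let $z\equiv1$.
Then $\mathbb E_\tau F_n=\frac1{2\pi}\int_{-\pi}^\pi\Phi_{n,1}(\cos\theta)\,d\psi$, where $\sin(\theta/2)=\frac12\sin(\psi/2)$.
Since $\frac1{2\pi}\Phi_{n,1}(\cos\theta)$ is a localized approximate identity and $d\psi/d\theta=2$ at $0$, the limit is $2=\kappa$ rather than $1$.
The factor cancels in the quotients used for the numerical experiments in \cite{MO}.

Second, we have made explicit that in \eqref{eq:sampleest}, $n$ has the largest order allowed by \eqref{eq:Mcond}.
Condition \eqref{eq:Mcond} alone would allow $n=1$ for all large $M$, and $F_1$ is a constant function. \qed
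\end{rem}

The two corollaries in \cite{MO}, on uniform sampling and on density estimation, likewise hold for all $\gamma>0$.

\begin{corollary}\label{cor:uniform}
In Theorem~\ref{theo:main}, let $y$ have distribution $\mu^*$. Then with probability at least $1-\delta$,
\[
\norm{F_n(\mathcal D;\circ)-\kappa f}_\XX\ls\big(\norm z+\norm f_{W_\gamma(\XX)}\big)n^{-\gamma}.
\]
\end{corollary}

\begin{corollary}\label{cor:density}
Let $y$ have density $f_0\in W_\gamma(\XX)$ with respect to $\mu$, and assume \eqref{eq:Mcond}. Then with probability at least $1-\delta$,
\[
\bigg\|\,\Big|\frac1M\sum_{j=1}^M\Phi_n(\circ\cdot y_j)\Big|-f_0\bigg\|_\XX\ls\norm{f_0}_{W_\gamma(\XX)}n^{-\gamma}.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

We estimate the expected value of $F_n$ in Section~\ref{subsec:operator}, and the deviation from it in Section~\ref{subsec:discrete}.

\subsection{Integral reconstruction operator}\label{subsec:operator}

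For a bounded Borel function $g$ on $\XX$, let
\[
\sigma_n(g)(x)=\int_\XX\Phi_n(x\cdot y)g(y)\,d\mu(y).
\]

\begin{theorem}\label{theo:operator}
Let $n\ge1$, $\gamma>0$, and $g\in W_\gamma(\XX)$. Then
\begin{equation}\label{eq:lebesgue}
\sup_{x\in\XX}\int_\XX|\Phi_n(x\cdot y)|\,d\mu(y)\ls1,
\end{equation}
and
\begin{equation}\label{eq:bias}
\norm{\sigma_n(g)-g}_\XX\ls n^{-\gamma}\norm g_{W_\gamma(\XX)}.
\end{equation}
\end{theorem}

The proof rests on the following identity, in which $dv$ is the uniform probability measure on $U_x$.

\begin{lemma}\label{lemma:chord}
There is a constant $a\in(0,\iota^*/4]$ with the following property.
To each $x\in\XX$ and $v\in U_x$ correspond a closed interval $I$ with $[-a/2,a/2]\subseteq I\subseteq[-a,a]$, and smooth functions $r:I\to[-a,a]$ and $w:I\to\RR$, such that
\[
r(0)=0,\qquad w(0)=1,\qquad \norm r_{C^m(I)}+\norm w_{C^m(I)}\ls1\quad\text{for each }m,
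\]
and, for all $n\ge1$ and all bounded Borel functions $g$,
\begin{equation}\label{eq:identity}
\int_{\BB(x,a)}\Phi_n(x\cdot y)g(y)\,d\mu(y)=\int_{U_x}\int_Ik_n(s)\,g\big(\varepsilon_x(r(s)v)\big)\,w(s)\,ds\,dv.
\end{equation}
\end{lemma}

\begin{proof}
Regard the geodesic $\xi(r)=\varepsilon_x(rv)$ as a unit speed curve in $\RR^{Q+1}$, and define
\[
b(r)=\left|\int_0^1\xi'(tr)\,dt\right|,\qquad s(r)=r\,b(r).
\]
Then $|s(r)|=|\xi(r)-x|$, so that
\begin{equation}\label{eq:chord}
x\cdot\xi(r)=1-s(r)^2/2.
\end{equation}
We have $b\le1$ and $b(0)=s'(0)=1$, and $b$ is smooth in $(x,v,r)$ wherever it is positive.
The pairs $(x,v)$ form a compact set.
Hence there is one $a\in(0,\iota^*/4]$ such that $b\ge1/2$ and $s'\ge1/2$ on $[-a,a]$ for all $(x,v)$.
Let $I=s([-a,a])$, and let $r(s)$ be the inverse function.

Let $J_x$ be the Jacobian of $\varepsilon_x$. Then $J_x(rv)$ is smooth in $(x,v,r)$ for $|r|\le a$, and $J_x(0)=1$.
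In polar coordinates with a signed radius, the left side of \eqref{eq:identity} is
\[
\frac{\omega_{q-1}}{2\omega_q}\int_{U_x}\int_{-a}^a\Phi_n(x\cdot\xi(r))\,g(\xi(r))\,J_x(rv)\,|r|^{q-1}\,dr\,dv.
\]
Substitute $r=r(s)$, and use \eqref{eq:chord}, \eqref{eq:kn}, and $|r|=|s|/b$. This gives \eqref{eq:identity} with
\[
w(s)=J_x(r(s)v)\;b(r(s))^{1-q}\;r'(s)\;(1-s^2/4)^{1-q/2}.
\]
Each factor equals $1$ at $s=0$.
Since $b$, $s'$, and $1-s^2/4$ are all at least $1/2$, the chain rule and compactness bound every derivative of $r$ and $w$ uniformly in $(x,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:operator}]
On the compact set $\{(x,y):\rho(x,y)\ge a\}$, the function $|x-y|$ is bounded away from $0$.
So \eqref{eq:loc}, with $s=|x-y|$ and $S=q+\gamma$, gives
\begin{equation}\label{eq:far}
|\Phi_n(x\cdot y)|\ls n^{-\gamma},\qquad x\in\XX,\ y\in\XX\setminus\BB(x,a).
\end{equation}
Applying \eqref{eq:identity} to the function $\operatorname{sgn}\Phi_n(x\cdot\circ)$ and using $\int|k_n|\ls1$, we obtain \eqref{eq:lebesgue}.

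For \eqref{eq:bias}, we may assume that $\norm g_{W_\gamma(\XX)}\le1$.
Fix $x\in\XX$. We first read off what Definition~\ref{def:smooth} says along a geodesic.
The smooth function $\phi=h(\rho(x,\circ)/(2a))$ equals $1$ on $\BB(x,a)$ and is supported in $\BB(x,2a)$.
At $u\in\Sp_x$, the value of $\phi\circ\eta_x$ is $h(|\theta|/(2a))$, where $\cos\theta=x\cdot u$ and $|\theta|\le\pi$.
The cosine series of this smooth periodic function of $\theta$ converges faster than any power, and its partial sums are polynomials in $x\cdot u$.
Thus $\norm{\phi\circ\eta_x}_{W_\gamma(\Sp_x)}\ls1$, and therefore $G=(g\phi)\circ\eta_x$ satisfies $\norm G_{W_\gamma(\Sp_x)}\ls1$.
In particular $|g(x)|\ls1$, and as $x$ is arbitrary, $\norm g_\XX\ls1$.

Choose polynomials $P_j$ of degree $<2^j$ with $\norm{G-P_j}_{\Sp_x}\ls2^{-j\gamma}$, $j\ge0$, and put $P_{-1}=0$.
For $v\in U_x$, the function $T_j(r)=(P_j-P_{j-1})(x\cos r+v\sin r)$ is a trigonometric polynomial of degree $<2^j$. By \eqref{eq:eta},
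\[
g(\varepsilon_x(rv))=\sum_{j\ge0}T_j(r)\quad(|r|\le a),\qquad\norm{T_j}_\infty\ls2^{-j\gamma}.
\]

Now let $H_j(s)=T_j(r(s))w(s)$, so that $\sum_jH_j(0)=g(x)$.
By \eqref{eq:bernstein} and Lemma~\ref{lemma:chord}, we have $\norm{H_j}_{C^m(I)}\ls2^{j(m-\gamma)}$ for each $m\ge0$.
Apply \eqref{eq:interval} to $H_j$, with a fixed integer $m>\gamma$ if $2^j\le n$, and with $m=0$ otherwise.
The inner integral in \eqref{eq:identity} then differs from $g(x)$ by at most
\[
\sum_{j\ge0}\left|\int_Ik_nH_j\,ds-H_j(0)\right|\ls n^{-m}\sum_{2^j\le n}2^{j(m-\gamma)}+\sum_{2^j>n}2^{-j\gamma}\ls n^{-\gamma}.
\]
Averaging over $v$ and using \eqref{eq:far} outside $\BB(x,a)$, we arrive at \eqref{eq:bias}.
\end{proof}

\subsection{Discretization}\label{subsec:discrete}

We use Bernstein's concentration inequality \cite[Chapter~2]{BLM} in the following form.
If $Z_1,\dots,Z_M$ are independent, $|Z_j|\le B$, and $\mathbb EZ_j^2\le V$, then for $t>0$,
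\begin{equation}\label{eq:concentration}
\operatorname{Prob}\bigg(\Big|\frac1M\sum_{j=1}^M(Z_j-\mathbb EZ_j)\Big|\ge t\bigg)\le2\exp\left(-\frac{Mt^2}{2(V+Bt)}\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:main} and Corollaries~\ref{cor:uniform} and~\ref{cor:density}]
By scaling, we may assume that $\norm z=1$.
We may also assume that $L=\norm{f_0}_\XX$ is finite. Note that $L\ge1/\mu(\XX)\gs1$.
Let $\Delta=F_n-\mathbb E_\tau F_n$.
Since $\mathbb E_\tau F_n=\sigma_n(ff_0)$, the estimate \eqref{eq:mainest} follows from \eqref{eq:bias} once we show that $\norm\Delta_\XX\ls\sqrt L\,n^{-\gamma}$ with probability at least $1-\delta$.

Fix $x\in\XX$ and let $Z_j=z_j\Phi_n(x\cdot y_j)$.
By \eqref{eq:loc} and \eqref{eq:lebesgue}, $|Z_j|\ls n^q$ and $\mathbb EZ_j^2\ls n^qL$.
Take $t=A\sqrt L\,n^{-\gamma}$ in \eqref{eq:concentration}, where $A\ge1$ will be chosen below.
Then $V+Bt\ls An^qL$, and \eqref{eq:Mcond} gives
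\begin{equation}\label{eq:pointwise}
\operatorname{Prob}\big(|\Delta(x)|\ge A\sqrt L\,n^{-\gamma}\big)\le2\exp\big(-cAMn^{-q-2\gamma}\big)\le2(\delta/n)^{c_1A},
\end{equation}
with $c_1$ independent of $A$.

On each great circle of $\Sp^Q$, $\Delta$ is a trigonometric polynomial of degree $\le n$ with $|\Delta|\ls n^q$.
Hence \eqref{eq:bernstein} gives $|\Delta(x)-\Delta(x')|\ls n^{q+1}|x-x'|$.
Let $\epsilon=n^{-(q+1+\gamma)}$.
Being a compact $q$-dimensional manifold, $\XX$ contains an $\epsilon$-net $\mathcal C$ with $|\mathcal C|\ls\epsilon^{-q}$, and
\[
\norm\Delta_\XX\le\max_{x\in\mathcal C}|\Delta(x)|+cn^{-\gamma}.
\]
Since $n/\delta\ge2n$, we have $2|\mathcal C|\le(n/\delta)^{c_2}$.
Choose $A=\max(1,(c_2+1)/c_1)$.
Then the probabilities \eqref{eq:pointwise}, summed over $x\in\mathcal C$, total at most $\delta$. This proves \eqref{eq:mainest}.

For \eqref{eq:sampleest}, write $p=q+2\gamma$.
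From $M\sim n^p\log(n/\delta)$ we get $n^p\ls M$, and so $\log(n/\delta)\ls\log(M/\delta^p)$.
Hence $n^{-p}\ls\log(M/\delta^p)/M$, which we insert in \eqref{eq:mainest}.
The last assertion of the theorem holds because $f_0\,d\mu^*=\kappa f_0\,d\mu$.

Corollary~\ref{cor:uniform} is the case $f_0\equiv\kappa$ of \eqref{eq:mainest}.
Corollary~\ref{cor:density} is the case $z\equiv1$, since $f_0\ge0$ and $\sqrt L\ls L\ls\norm{f_0}_{W_\gamma(\XX)}$.
\end{proof}

\section{Conclusions}

In the chord variable, the kernel of Mhaskar and O'Dowd is the same along every geodesic of every $q$-dimensional submanifold of the sphere.
Their theorem therefore follows from one substitution, Taylor's formula on an interval, and a standard concentration bound.
The proof also shows that curvature affects the constants but does not limit the rate: the unmodified construction \eqref{eq:Fn} takes advantage of smoothness of any order.
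We have used compactness to bound the constants, and have not tried to express them in terms of the reach or other geometric quantities.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Localization of the kernel}

We prove Proposition~\ref{prop:loc} by a known device: multiplication by $t-1$ acts on ultraspherical coefficients as a second order difference operator.
See Mayeli \cite[Lemma~4.1]{Mayeli} for $q=2$, and \cite[Lemma~2.2]{DMT} for higher dimensions.
We use the following classical facts \cite[Sections~4.7 and~7.33]{Szego}: $|R_\ell|\le1$ on $[-1,1]$, $d_\ell\ls(\ell+1)^{q-1}$, $tR_0=R_1$, and
\begin{equation}\label{eq:recurrence}
(2\ell+q-1)\,tR_\ell=(\ell+q-1)R_{\ell+1}+\ell R_{\ell-1},\qquad\ell\ge1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
The first two facts give $|\Phi_n|\ls n^q$.
Since $2-2t=s^2$ when $t=1-s^2/2$, it remains to show, for a fixed integer $k\ge S/2$, that
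\begin{equation}\label{eq:goal}
|(2t-2)^k\Phi_n(t)|\ls n^{q-2k},\qquad|t|\le1.
\end{equation}
This is clear for $n<4k$, so let $n\ge4k$.
Extend $h$ by $1$ to the negative axis, and let $u_0(\ell)=h(\ell/n)$ for real $\ell$.
For $0\le j<k$, put $u_{j+1}(\ell)=0$ if $\ell\le0$, and
\[
u_{j+1}(\ell)=\big[u_j(\ell+1)-2u_j(\ell)+u_j(\ell-1)\big]+\frac{q-1}{2\ell+q-1}\big[u_j(\ell+1)-u_j(\ell-1)\big],\qquad\ell>0.
\]
By induction, for $1\le j\le k$ the function $u_j$ is smooth and supported in $[n/2-j,n+j]\subseteq[n/4,2n]$.
A second induction shows that
\[
\int(2t-2)^j\Phi_n(t)R_\ell(t)\,d\lambda(t)=u_j(\ell),\qquad 0\le j\le k,\quad\ell=0,1,\dots.
\]
The inductive step is \eqref{eq:recurrence} for $\ell\ge1$. For $\ell=0$, it follows from $tR_0=R_1$ and $u_j(0)=u_j(1)$.

We claim that $\|u_j^{(i)}\|_\infty\ls n^{-2j-i}$ for all $i\ge0$. This is clear for $j=0$.
On $[n/4,2n]$, the $\nu$-th derivative of $(q-1)/(2\ell+q-1)$ is $O(n^{-1-\nu})$.
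So the mean value theorem and the Leibniz rule give
\[
\|u_{j+1}^{(i)}\|_\infty\ls\|u_j^{(i+2)}\|_\infty+\sum_{\nu=0}^in^{-1-\nu}\|u_j^{(i-\nu+1)}\|_\infty\ls n^{-2j-2-i},
\]
which proves the claim.
Thus $(2t-2)^k\Phi_n(t)=\sum_{\ell\le2n}u_k(\ell)d_\ell R_\ell(t)$ with $|u_k|\ls n^{-2k}$, and \eqref{eq:goal} follows.
\end{proof}

\end{document}
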